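# A Short Proof for Rank-1 Matrix Completion with Gradient Descent and Small Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Chung proved that gradient descent (GD) for noisy rank-1 symmetric matrix completion, started from a small Gaussian vector, reaches a neighborhood of the ground truth in both the $\ell_2$ and $\ell_\infty$ norms. We give a short proof of their theorem, including its leave-one-out conclusions. We compare GD with a scalar recursion along the top eigenvector of the observed matrix, and we measure errors in a norm that is rescaled by this recursion. In this norm the GD map is almost nonexpansive from the first iteration to the last, so the trajectory need not be divided into phases. The argument needs somewhat fewer samples than the original and gives somewhat smaller errors. Apart from textbook facts, it relies only on the matrix Bernstein inequality.

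## 1 Introduction

Matrix completion asks for a low-rank matrix given a few noisy entries. The most direct method is to write the matrix in factored form and run GD on the squared loss. Kim and Chung [1] showed that in the rank-1 symmetric case this method succeeds from a small random initialization, with no regularizer and with $n\,\mathrm{poly}(\log n)$ samples.

The difficulty is that GD is expansive near the origin. The signal starts about $\sqrt n$ times smaller than the iterate, and errors in the signal direction grow exponentially. The proof in [1] handles this in two phases. The first uses the fully observed trajectory, a further linearized trajectory, an expansion of noncommuting matrix polynomials, and an induction on six coupled estimates. The second is split into three parts and uses another induction on four estimates. This raises a question:

*Can one stability estimate cover the whole trajectory?*

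We show that it can. An error in the signal direction grows no faster than the signal itself, so their ratio does not grow. We build this ratio into a time-dependent norm and bound the Jacobian of the GD map in that norm. The same bound then compares GD with a one-dimensional reference trajectory and with every leave-one-out sequence. No result of [1] is used.

**Related Works** The leave-one-out sequences, and their use for controlling single coordinates, come from Ma, Wang, Chi and Chen [2], who analyzed spectral initialization. Our eigenvector bound in Appendix A is the standard leave-one-out argument of [2, 3]. For phase retrieval with random initialization, Chen, Chi, Fan and Ma [4] bounded the signal component of a leave-one-out error in proportion to the current signal. This is the closest precedent for our norm. Lemma 5.5 of [1] likewise isolates the component along an empirical eigenvector. Stöger and Soltanolkotabi [5] showed that small initialization makes GD act as a spectral method, which motivates our reference trajectory. Bounding a Jacobian in a time-varying metric is the method of contraction analysis [6]. Our contribution is a choice of reference trajectory, norm and region under which these ideas reduce to one induction.

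Among later works, Ma and Fattahi [7] treat small initialization for general rank. Their theorems concern noiseless data and require a constant alignment between the initialization and the ground truth, which a single Gaussian vector does not have. The recent guarantees of Cai, Lu and You [8] use a specially computed starting point. Neither gives the theorem of [1], and we know of no earlier proof of it other than the original.

**Notations** We write $\circ$ for the entrywise product, $x^2=x\circ x$ for a vector $x$, and $\|X\|$ for the spectral norm. The standard basis vectors are $e_l$, and $\mathbf 1$ is the all-ones vector. Throughout, $L=\log n$ and $n$ is sufficiently large. Constants in $\lesssim$ and $O(\cdot)$ depend only on the constants in the hypotheses of Theorem 3.1. The operator $\mathcal P_l$ keeps the $l$th row and column of a matrix and sets the other entries to zero. For symmetric $X$,
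$$
\mathcal P_l(X)y=y_l\,Xe_l+\big((Xy)_l-X_{ll}y_l\big)e_l. \tag{1}
$$

## 2 Problem Formulation

The model is that of [1]. The ground truth is $M^\star=x^\star x^{\star\top}\in\mathbb R^{n\times n}$, where $x^\star=\sqrt{\lambda^\star}\,u$, $\|u\|_2=1$, and
$$\nu:=\|u\|_\infty=\sqrt{\mu/n}.$$
Let $W$ and $E$ be independent symmetric matrices with independent entries on and above the diagonal. The sampling weight $W_{ij}$ is $1/p$ with probability $p$ and $0$ otherwise, and the noise is $E_{ij}\sim\mathcal N(0,\sigma^2)$. The rescaled observation and the two centered random matrices of the problem are
$$
M=W\circ(M^\star+E),\qquad H=M-M^\star,\qquad B=W-\mathbf 1\mathbf 1^\top .
$$
GD on the loss $\frac14\sum_{i,j}W_{ij}(x_ix_j-M^\star_{ij}-E_{ij})^2$ with step size $\eta$ is the iteration
$$
x^{(t+1)}=\Phi(x^{(t)}),\qquad \Phi(x)=x+\eta\,(M-W\circ xx^\top)x .
$$
It starts from $x^{(0)}\sim\mathcal N(0,\beta_0^2I/n)$, independent of $(W,E)$.

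The $l$th leave-one-out sequence sees the $l$th row and column completely and without noise. With $M^{(l)}=M-\mathcal P_l(H)$ and $W^{(l)}=W-\mathcal P_l(B)$, it is defined by $x^{(0,l)}=x^{(0)}$ and
$$
x^{(t+1,l)}=\Phi_l(x^{(t,l)}),\qquad \Phi_l(x)=x+\eta\,(M^{(l)}-W^{(l)}\circ xx^\top)x .
$$
This sequence is independent of the $l$th rows of $W$ and $E$.

## 3 Main Results

**Theorem 3.1.** *Suppose that $0<\eta\lambda^\star<0.1$ and*
$$
np\gtrsim\mu^4\log^{16}n,\qquad
\sigma\lesssim\frac{\lambda^\star\mu}{n}\sqrt{\log n},\qquad
n^{-10}\lesssim\frac{\beta_0}{\sqrt{\lambda^\star}}\lesssim\Big(\frac{p}{\mu^3\log^{26}n}\Big)^{1/4}. \tag{2}
$$
*Let*
$$
T=\left\lceil\frac{\log\big(L^3\sqrt{\lambda^\star n}/\beta_0\big)}{\log(1+\eta\lambda^\star)}\right\rceil
=\frac{1+o(1)}{\log(1+\eta\lambda^\star)}\,\log\frac{\sqrt{\lambda^\star n}}{\beta_0}.
$$
*With probability at least $1-1/\log n$, there is a sign $\chi\in\{-1,1\}$ such that*
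$$\|x^{(T)}-\chi x^\star\|_2\lesssim L^{-3/2}\|x^\star\|_2, \tag{3}$$
$$\|x^{(T)}-\chi x^\star\|_\infty\lesssim L^{-3/2}\|x^\star\|_\infty, \tag{4}$$
$$\max_l\|x^{(T)}-x^{(T,l)}\|_2\lesssim L^{-3/2}\|x^\star\|_\infty, \tag{5}$$
$$\max_l\big|(x^{(T,l)}-\chi x^\star)_l\big|\lesssim L^{-3/2}\|x^\star\|_\infty. \tag{6}$$

Three remarks relate this statement to Theorem 3.1 of [1].

**Sample Complexity and Estimation Error** The theorem in [1] assumes $np\gtrsim\mu^5\log^{22}n$, has $\mu^5$ in place of $\mu^3$ in the bound on $\beta_0$, and takes $\mu$ polylogarithmic. Since $\mu\ge1$, its hypotheses imply ours. Its conclusions are (3)–(6) with $L^{-1/2}$ in place of $L^{-3/2}$, and with failure probability $o(L^{-1/2})$.

**Sign** The laws of the trajectories are invariant under negation, so a sign is needed in (6) just as in (3) and (4). It is left implicit in the corresponding bound of [1].

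**Convergence Time** Our $T$ agrees, up to a factor $1+o(1)$, with the time derived in Section 6 of [1]. The theorem statement there replaces $\log(1+\eta\lambda^\star)$ by $\eta\lambda^\star$, which is equivalent when $\eta\lambda^\star\to0$. For fixed $\eta\lambda^\star$ the logarithm must be kept. We check at the end of Section 6 that the iterate is still near the origin at the shorter time.

## 4 Reference Trajectory and Proof Sketch

Dividing $x$ and $\beta_0$ by $\sqrt{\lambda^\star}$, dividing $M$ and $\sigma$ by $\lambda^\star$, and multiplying $\eta$ by $\lambda^\star$, we may assume $\lambda^\star=1$ and $x^\star=u$. Set
$$
\epsilon=\frac{\mu L^2}{\sqrt{np}},\qquad \delta=L^{-5/2},\qquad w_i=|u_i|+\frac1{\sqrt n}.
$$
Then $\|w\|_2\le2$ and $\|w\|_\infty\le2\nu$, and (2) gives
$$
\epsilon\lesssim\mu^{-1}L^{-6},\qquad \eta T\lesssim L .
$$
Let $\lambda$ be the largest eigenvalue of $M$, and let $v$ be a corresponding unit eigenvector with $u^\top v\ge0$. The next lemma, proved in Appendix A, contains every use of randomness.

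**Lemma 4.1.** *With probability at least $1-1/L$, the following hold.*

*(a) $\|H\|\le\epsilon$, $\ \nu^2\|B\|\le\epsilon$, $\ \|Bu^2\|_\infty\le\epsilon$, and $\|Bw^2\|_\infty\le4\epsilon$.*

*(b) $|\lambda-1|\le\epsilon$, and the other eigenvalues of $M$ lie in $[-\epsilon,\epsilon]$. Also $\|v-u\|_2\lesssim\epsilon$ and $\|v-u\|_\infty\lesssim\epsilon\nu$.*

*(c) $\|x^{(0)}\|_2\le2\beta_0$, $\ \|x^{(0)}\|_\infty\le L\beta_0/\sqrt n$, and $\beta_0/(L\sqrt n)\le|v^\top x^{(0)}|\le L\beta_0/\sqrt n$.*

*(d) For every $l$ we have $\sum_{t<T}Z_{t,l}\le2T$, where, with $y=x^{(t,l)}$ and $0/0=0$,*
$$
Z_{t,l}=\frac{|(Hy)_l|}{\epsilon\|y\|_\infty}+\frac{\nu^2|(By^2)_l|}{\epsilon\|y\|_\infty^2}.
$$

We work on this event from now on. Replacing $(u,v)$ by $(-u,-v)$ changes neither the iterates nor the event, so we assume $v^\top x^{(0)}>0$. This choice determines $\chi$.

The reference trajectory is $a_tv$, and $b_t$ will bound the size of the iterate, where
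$$
a_0=v^\top x^{(0)},\qquad a_{t+1}=\big(1+\eta(\lambda-a_t^2)\big)a_t,\qquad b_t=a_t+\beta_0/\delta .
$$
The following scalar facts are proved in Appendix B.

**Lemma 4.2.** *The sequence $a_t$ is increasing, $0<a_t<\sqrt\lambda$, $\ b_t\le2$, and $|a_T-1|\lesssim L^{-2}$. Moreover, for all $t$,*
$$
\sqrt\mu\,\epsilon\,(a_t+\nu b_t+b_t^3)\lesssim\delta a_t. \tag{7}
$$

Write $z_\perp=z-vv^\top z$ and define the norm
$$
N_t(z)=\frac{|v^\top z|}{a_t}+\frac{\|z_\perp\|_2}{b_t}.
$$
It satisfies $N_{t+1}\le N_t$ and $\|z\|_2/b_t\le N_t(z)\le2\|z\|_2/a_t$. The term $\beta_0/\delta$ in $b_t$ lets us treat the entire orthogonal part of $x^{(0)}$ as a small error, so we never have to follow its evolution.

We will show that all iterates stay in the convex region
$$
\mathcal R_t=\Big\{x:\ N_t(x-a_tv)\le\frac1L,\quad |x_i-a_tu_i|\le\frac{b_tw_i}{L}\ \text{ for all } i\Big\}.
$$
This region contains $a_tv$ by Lemma 4.1(b), because $\epsilon\nu\lesssim L^{-6}/\sqrt n$. Every $x\in\mathcal R_t$ satisfies
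$$
|v^\top x-a_t|\le\frac{a_t}L,\qquad \|x-a_tv\|_2\le\frac{b_t}L,\qquad \|x\|_2\le2b_t,\qquad \|x\|_\infty\le2\nu b_t. \tag{8}
$$

The proof has two steps. Section 5 shows that on $\mathcal R_t$ one iteration enlarges distances by a factor of at most $1+O(\eta/L)$, so $T$ iterations lose only a constant. Section 6 shows that $a_tv$ and $x^{(t,l)}$ nearly satisfy the GD recursion, and concludes that they stay close to $x^{(t)}$.

## 5 Step I: Stability

**Lemma 5.1.** *For all $x,y\in\mathcal R_t$,*
$$
N_{t+1}\big(\Phi(x)-\Phi(y)\big)\le\big(1+O(\eta/L)\big)\,N_t(x-y).
$$

*Proof.* By convexity it suffices to bound the Jacobian at each $x\in\mathcal R_t$. Write $a=a_t$ and $b=b_t$. Since $W=\mathbf 1\mathbf 1^\top+B$,
$$
\begin{aligned}
D\Phi(x)&=I+\eta M-\eta\operatorname{diag}(Wx^2)-2\eta\,W\circ xx^\top\\
&=A-\eta\big[(\|x\|_2^2-a^2)I+2S_1+2S_2+S_3\big],
\end{aligned}
$$
where
$$
A=(1-\eta a^2)I+\eta M-2\eta a^2vv^\top,
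$$
$$
S_1=xx^\top-a^2vv^\top,\qquad S_2=B\circ xx^\top,\qquad S_3=\operatorname{diag}(Bx^2).
$$

The vector $v$ is an eigenvector of $A$ with eigenvalue $1+\eta(\lambda-3a^2)\in[0,a_{t+1}/a_t]$. On $v^\perp$, the matrix $A$ has norm at most $1+\eta\epsilon$. Hence
$$N_{t+1}(Az)\le(1+\eta\epsilon)N_t(z).$$

It remains to show that each term in the bracket has operator norm $O(1/L)$ with respect to $N_t$. For the multiple of $I$ this follows from (8). For a symmetric matrix $S$, the bound $\|z\|_2\le bN_t(z)$ gives
$$
N_t(Sz)\le\Big(\frac ba\|Sv\|_2+\|S\|\Big)N_t(z).
$$
So we need $\|S\|\lesssim1/L$ and $\|Sv\|_2\lesssim a/(bL)$ for $S=S_1,S_2,S_3$. Note that $\epsilon b^2\lesssim a/(bL)\le 1/L$ by (7).

For $S_1$, (8) gives $\|S_1\|\le3b^2/L$, and $S_1v=(v^\top x-a)x+a(x-av)$ has norm at most $3ab/L$. Both bounds suffice because $b\le2$.

For $S_2=\operatorname{diag}(x)B\operatorname{diag}(x)$, we have $\|S_2v\|_2\le\|S_2\|\le\|x\|_\infty^2\|B\|\lesssim\epsilon b^2$.

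For $S_3$, we have $\|S_3v\|_2\le\|v\|_\infty\|B\|\|x\|_\infty\|x\|_2\lesssim\epsilon b^2$. Finally, the definition of $\mathcal R_t$ gives $|x_j^2-a^2u_j^2|\le3b^2w_j^2/L$, and $B_{ij}\ge-1$ gives $|B_{ij}|\le B_{ij}+2$. Therefore, by Lemma 4.1(a),
$$
\|S_3\|=\|Bx^2\|_\infty\le a^2\|Bu^2\|_\infty+\frac{3b^2}{L}\big(\|Bw^2\|_\infty+2\|w\|_2^2\big)\lesssim\frac1L. \qquad\square
$$

Since $\eta T\lesssim L$, we have $(1+O(\eta/L))^T\lesssim1$. Iterating Lemma 5.1 therefore gives a comparison principle. If $t\le T$ and $y^{(0)},\dots,y^{(t)}$ are any vectors such that $x^{(s)},y^{(s)}\in\mathcal R_s$ for all $s<t$, then
$$
N_t(x^{(t)}-y^{(t)})\lesssim N_0(x^{(0)}-y^{(0)})+\sum_{s<t}N_s\big(\Phi(y^{(s)})-y^{(s+1)}\big). \tag{9}
$$

## 6 Step II: Staying in the Region

We first bound the summands of (9) for the two kinds of comparison sequence.

**Lemma 6.1.** *We have $N_t\big(\Phi(a_tv)-a_{t+1}v\big)\lesssim\eta\epsilon$. If $x^{(t,l)}\in\mathcal R_t$, then*
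$$
N_t\big(\Phi(x^{(t,l)})-x^{(t+1,l)}\big)\lesssim\eta\,(1+Z_{t,l})\,\frac{\delta}{\sqrt n}.
$$

*Proof.* Write $a=a_t$ and $b=b_t$. The first claim holds because $\Phi(av)-a_{t+1}v=-\eta a^3\,v\circ(Bv^2)$ and $\|v\circ(Bv^2)\|_2\le\|v\|_\infty^2\|B\|\lesssim\epsilon$.

For the second, let $y=x^{(t,l)}$ and $G=H-B\circ yy^\top$. As for $S_2$ above, $\|B\circ yy^\top\|\lesssim\epsilon b^2$, so $\|G\|\lesssim\epsilon$. By (1),
$$
\Phi(y)-\Phi_l(y)=\eta\,\mathcal P_l(G)y=\eta\,(y_l\,Ge_l+c\,e_l),\qquad c=(Hy)_l-y_l(By^2)_l-G_{ll}y_l .
$$
By (8) and the definition of $Z_{t,l}$, we have $|y_l|\le2\nu b$ and $|c|\lesssim(1+Z_{t,l})\epsilon\nu b$. The eigenvalue equation and Lemma 4.1(b) give
$$v^\top He_l=\lambda v_l-(u^\top v)u_l=O(\epsilon\nu).$$
Thus $|v^\top Ge_l|\lesssim\epsilon(\nu+b^2)$, while $|v^\top e_l|\lesssim\nu$. Combining these bounds,
$$
N_t(y_l\,Ge_l+c\,e_l)\lesssim(1+Z_{t,l})\,\epsilon\nu b\,\Big(\frac{\nu+b^2}{a}+\frac1b\Big)
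=\frac{1+Z_{t,l}}{\sqrt n}\cdot\frac{\sqrt\mu\,\epsilon\,(a+\nu b+b^3)}{a}.
$$
The last factor is $O(\delta)$ by (7). $\square$

**Lemma 6.2.** *For every $t\le T$, each vector $z\in\{x^{(t)},x^{(t,1)},\dots,x^{(t,n)}\}$ belongs to $\mathcal R_t$ and satisfies*
$$N_t(x^{(t)}-z)\lesssim L\delta/\sqrt n, \tag{10}$$
$$N_t(z-a_tv)\lesssim\delta, \tag{11}$$
$$|z_l-a_tu_l|\lesssim L\delta\,b_tw_l\quad\text{for all } l. \tag{12}$$

*Proof.* The only induction hypothesis is that all $n+1$ iterates belong to $\mathcal R_s$ for every $s<t$. It is vacuous for $t=0$. We derive (10)–(12) from this hypothesis alone, so their constants do not depend on $t$.

*Proof of (10).* Apply (9) with $y^{(s)}=x^{(s,l)}$. The initial error is zero, and Lemmas 6.1 and 4.1(d) bound the sum by $O(\eta T\delta/\sqrt n)=O(L\delta/\sqrt n)$.

*Proof of (11).* Apply (9) with $y^{(s)}=a_sv$. The initial error is $\|x^{(0)}_\perp\|_2/b_0\le2\delta$, and the sum is $O(\eta T\epsilon)=O(\delta)$. This proves (11) for $x^{(t)}$, and (10) extends it to the other iterates. The same argument gives (11) at all earlier times.

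*Proof of (12).* Fix $l$ and put $d_s=x^{(s,l)}_l-a_su_l$. For $s<t$ and $y=x^{(s,l)}$, the $l$th coordinate of $\Phi_l(y)$ is $(1-\eta\|y\|_2^2)y_l+\eta u_l\,u^\top y$. Subtracting $a_{s+1}u_l$ gives
$$
d_{s+1}=(1-\eta\|y\|_2^2)\,d_s+\eta u_l\big[u^\top y-\lambda a_s+a_s(a_s^2-\|y\|_2^2)\big].
$$
Here $|1-\eta\|y\|_2^2|\le1$, since $\|y\|_2\le4$ and $\eta<0.1$. The bracket is $O(\delta b_s)$, because $\|y-a_sv\|_2\lesssim\delta b_s$ by (11) and $|u^\top v-\lambda|\lesssim\epsilon$. Lemma 4.1(c) gives $|d_0|\le L\beta_0w_l\le L\delta b_0w_l$. As $b_s$ is increasing,
$$
|d_t|\lesssim L\delta b_0w_l+\eta T\,\delta b_t|u_l|\lesssim L\delta\,b_tw_l .
$$
By (10), each of the $n+1$ iterates $z$ satisfies $\|z-x^{(t,l)}\|_2\lesssim L\delta b_t/\sqrt n\le L\delta b_tw_l$. Adding the last two bounds proves (12).

Both $\delta$ and $L\delta=L^{-3/2}$ are $o(1/L)$. Hence (11) and (12) place all iterates in $\mathcal R_t$, which completes the induction. $\square$

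**Proof of Theorem 3.1** Take $t=T$ in Lemma 6.2. Since $|a_T-1|\lesssim L^{-2}$ and $b_T\le2$, (12) gives $|z_l-u_l|\lesssim L^{-3/2}w_l$ for all $n+1$ iterates $z$ and all $l$. With $\|w\|_2\le2$ and $\|w\|_\infty\le2\nu$, this proves (3), (4) and (6). By (10),
$$\|x^{(T)}-x^{(T,l)}\|_2\lesssim L^{-3/2}/\sqrt n\le L^{-3/2}\nu,$$
which is (5). $\square$

We can now justify the remark on convergence time. For $t\le T$ we have $a_t\le(1+\eta\lambda)^ta_0\lesssim(1+\eta)^ta_0$, so
$$\|x^{(t)}\|_2\le2b_t\lesssim(1+\eta)^tL\beta_0/\sqrt n+L^{-4}.$$
If $\eta$ is fixed and $t=(1+o(1))\eta^{-1}\log(\sqrt n/\beta_0)$, then $t\le T$ and the right side tends to zero, because $\log(1+\eta)<\eta$.

## 7 Discussion

Two choices make the phases unnecessary. First, the eigenvector $v$ of the observed matrix diagonalizes the linear part of GD exactly, so only cubic terms move error into the signal direction. The term $b_t^3$ in (7) accounts for them, and it is the source of the threshold $p^{1/4}$ on the initialization size. Second, the weight $a_t$ grows and saturates together with the signal, so the same Jacobian bound applies near the origin and near the minimizer.

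Since (9) involves only a sum over time, no union bound over iterations is needed, and arbitrarily small step sizes are covered. We have not revisited the other results of [1], namely the local convergence after time $T$, which is obtained there from [2], and the separate comparison with the fully observed trajectory (Theorem 3.3 there).

## Appendix A: Spectral Analysis and Initialization

We prove Lemma 4.1. The concentration bound of Lemma C.2 is applied $O(n)$ times, with total failure probability $O(n^{-9})$.

**Parts (a) and (d)** The spectral norm bounds are Lemma C.2(i). The other two bounds in (a) are Lemma C.2(ii) with $X=\nu^2B$, $m=1$, and the fixed vectors $u^2$ and $w^2$. For (d), apply Lemma C.2(ii) with $m=T$, once to $H$ and the vectors $x^{(t,l)}$, and once to $\nu^2B$ and their entrywise squares.

**Part (b)** Let $(\lambda^{(l)},v^{(l)})$ be the top eigenpair of $M^{(l)}$, with $\|v^{(l)}\|_2=1$ and $u^\top v^{(l)}\ge0$. The matrix $M^{(l)}-uu^\top$ is $H$ with one row and column set to zero, so its norm is at most $\epsilon$. By Weyl's inequality, each $Q\in\{M,M^{(l)}\}$ has one eigenvalue within $\epsilon$ of $1$ and all others in $[-\epsilon,\epsilon]$.

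Let $q$ be the top unit eigenvector of $Q$. For a unit vector $z$ with $q^\top z\ge0$ and for $\theta\ge3/4$, this spectral gap gives the usual Davis–Kahan bound
$$
\|z-q\|_2\le\sqrt2\,\|z-qq^\top z\|_2\le3\|(Q-\theta I)z\|_2. \tag{A.1}
$$
Taking $z=u$ and $\theta=1$ shows that $\|v-u\|_2\le3\epsilon$ and $\|v^{(l)}-u\|_2\le3\epsilon$. In particular $v^\top v^{(l)}>0$. The $l$th row of $M^{(l)}$ is $u_lu^\top$, so
$$
v^{(l)}_l=u_l\,\frac{u^\top v^{(l)}}{\lambda^{(l)}}=u_l+O(\epsilon\nu).
$$
Since $v^{(l)}$ is independent of the $l$th row of $H$, Lemma C.2(ii) gives $|(Hv^{(l)})_l|\le\epsilon\|v^{(l)}\|_\infty$. Apply (A.1) with $Q=M$, $z=v^{(l)}$ and $\theta=\lambda^{(l)}$, and then use (1):
$$
\|v-v^{(l)}\|_2\le3\|\mathcal P_l(H)v^{(l)}\|_2\le9\epsilon\|v^{(l)}\|_\infty\le9\epsilon\big(\|v\|_\infty+\|v-v^{(l)}\|_2\big).
$$
Thus $\|v-v^{(l)}\|_2\lesssim\epsilon\|v\|_\infty$, and so $|v_l-u_l|\lesssim\epsilon(\nu+\|v-u\|_\infty)$. Taking the maximum over $l$ and absorbing the last term gives $\|v-u\|_\infty\lesssim\epsilon\nu$.

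**Part (c)** The vector $v$ is independent of $x^{(0)}$. Hence $v^\top x^{(0)}$, like each coordinate of $x^{(0)}$, has law $\mathcal N(0,\beta_0^2/n)$. By Chebyshev's inequality for $\|x^{(0)}\|_2^2$ and the Gaussian tail bound, the three upper bounds fail with probability $O(1/n)$. The lower bound fails with probability at most $\sqrt{2/\pi}/L$, since the standard Gaussian density is at most $1/\sqrt{2\pi}$.

The total failure probability is at most $\sqrt{2/\pi}/L+O(1/n)\le1/L$. $\square$

## Appendix B: Reference Trajectory

We prove Lemma 4.2. Put $r_t=a_t/\sqrt\lambda$ and $h=\eta\lambda<1/2$. Since $\beta_0\lesssim L^{-13/2}$, we have $r_0\in(0,1)$. The recursion reads
$$
r_{t+1}=r_t(1+h-hr_t^2),\qquad 1-r_{t+1}=(1-r_t)(1-hr_t-hr_t^2).
$$
So $r_t$ increases and stays below $1$. Also $\beta_0/\delta\lesssim L^{-4}$, so $b_t\le2$.

Because $(1+h)(1-hr-hr^2)\le1+h-hr^2$ for $r\ge0$, the ratio $(1-r_t)/r_t$ shrinks by a factor of at least $1+h$ in each step. Using $|\lambda-1|\eta T\lesssim1$ and the definition of $T$,
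$$
1-r_T\le\frac{(1+\eta\lambda)^{-T}}{r_0}\lesssim(1+\eta)^{-T}\,\frac{L\sqrt n}{\beta_0}\le L^{-2}.
$$
Together with $|\lambda-1|\le\epsilon$, this gives $|a_T-1|\lesssim L^{-2}$.

For (7), recall that $b_t=a_t+L^{5/2}\beta_0$ and $\beta_0\le L\sqrt n\,a_t$. Therefore
$$
a_t+\nu b_t+b_t^3\lesssim\big(\sqrt\mu\,L^{7/2}+\sqrt n\,L^{17/2}\beta_0^2\big)a_t .
$$
After multiplication by $\sqrt\mu\,\epsilon$, the coefficient of $a_t$ becomes
$$
\frac{\mu^2L^{11/2}}{\sqrt{np}}+\frac{\mu^{3/2}L^{21/2}\beta_0^2}{\sqrt p}.
$$
By (2), both terms are $O(L^{-5/2})=O(\delta)$. $\square$

## Appendix C: Technical Lemmas

**Theorem C.1** (Matrix Bernstein inequality [9, Theorem 6.2]). *Let $Y_j$ be finitely many independent, centered, symmetric $n\times n$ random matrices. Suppose that $\mathbb E\,Y_j^k\preceq\frac{k!}{2}R^{k-2}V_j$ for all integers $k\ge2$, where the $V_j$ are fixed positive semidefinite matrices. Then, for $\tau\ge0$,*
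$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge\tau\Big)\le n\exp\Big(\frac{-\tau^2/2}{\|\sum_jV_j\|+R\tau}\Big).
$$

**Lemma C.2.** *Let $X$ be $H$ or $\nu^2B$. Each of the following holds with probability at least $1-n^{-10}$.*

*(i) $\|X\|\le\epsilon$.*

*(ii) For given $l$ and $m$, and given random vectors $z^{(1)},\dots,z^{(m)}$ independent of the $l$th row of $X$,*
$$
\frac1m\sum_{s=1}^m\frac{|(Xz^{(s)})_l|}{\|z^{(s)}\|_\infty}\le\epsilon .
$$

*Proof.* The entries of $X$ on and above the diagonal are independent and centered. For $k\ge2$ we have $\mathbb E|B_{ij}|^k\le2p^{1-k}$ and $\mathbb E|W_{ij}E_{ij}|^k\le k!\,\sigma^kp^{1-k}$. Since $H_{ij}=B_{ij}u_iu_j+W_{ij}E_{ij}$ and $np\ge1$, both choices of $X$ satisfy
$$
\mathbb E|X_{ij}|^k\le\frac{k!}2\,p^{1-k}(2\nu^2+2\sigma)^k\le\frac{k!}{2}\,\frac{\kappa^k}{n},\qquad
\kappa:=2(\nu^2+\sigma)\sqrt{\frac np}\lesssim\frac{\epsilon}{L^{3/2}}. \tag{C.1}
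$$

For (i), write $\pm X$ as a sum over the pairs $i\le j$. By (C.1), Theorem C.1 applies with $R=\kappa$ and with $V_{ij}$ equal to $\kappa^2/n$ times the projection onto $\operatorname{span}(e_i,e_j)$. These matrices sum to $\kappa^2I$. Hence $\mathbb P(\|X\|>\epsilon)\le2n\exp(-cL^{3/2})$ for a constant $c>0$.

For (ii), first fix $z$ with $\|z\|_\infty\le1$. Expanding the exponential and using (C.1),
$$
\mathbb E\exp\Big(\pm\frac{X_{lj}z_j}{2\kappa}\Big)\le1+\frac1{2n}\sum_{k\ge2}2^{-k}=1+\frac1{4n}.
$$
Multiplying over $j$ gives $\mathbb E\exp(|(Xz)_l|/(2\kappa))\le2e^{1/4}<3$. By conditioning, the same bound holds for each $z^{(s)}/\|z^{(s)}\|_\infty$. By convexity of the exponential, the average $\Gamma$ in (ii) also satisfies $\mathbb E\,e^{\Gamma/(2\kappa)}<3$. Markov's inequality now gives
$$\mathbb P(\Gamma>\epsilon)\le3e^{-\epsilon/(2\kappa)}\le3\exp(-cL^{3/2}).$$
Both failure probabilities are below $n^{-10}$ for large $n$. $\square$
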